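\documentclass{llncs}

\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\dist}{dist}

\title{Two Dichotomies for Model Checking\\ Markov Chains as Distribution Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain with transition matrix $M$ and initial distribution $\mu$ generates the distributions $\mu, M\mu, M^2\mu,\dots$ We determine exactly for which rational chains one can decide the $\omega$-regular properties of this sequence over semialgebraic predicates. Let $m$ be the monic polynomial of least degree with $m(M)\mu=0$. We prove that whenever $m$ has both a repeated nonzero root and a root whose argument is an irrational multiple of $\pi$, model checking is undecidable for that individual chain, already for LTL over a fixed collection of predicates. For all other chains it is decidable; this half follows from known reductions and a recent preprint deciding the Positivity problem for simple recurrences. The same dichotomy holds for all rational linear dynamical systems. We then classify transition graphs. A connected undirected graph, with self-loops permitted, carries a rational chain with an undecidable model-checking problem if and only if it has the pentagon, the bull or the butterfly as a minor.
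\end{abstract}

\section{Introduction}

A Markov chain can be read in two ways. It defines a probability measure on runs, and most of probabilistic verification is concerned with that measure. It also defines a deterministic dynamical system, which maps today's distribution on states to tomorrow's. The second reading is the appropriate one for a forecast or a large population, where one asks, say, whether every day on which rain is likelier than sun is eventually followed by a day on which the reverse holds. Logics for such questions were studied in \cite{KwonAgha,Agrawal}, with algorithms that are approximate or that need spectral assumptions.

The general setting is that of a \emph{linear dynamical system} (LDS), a pair $(\mu,M)$ with $\mu\in\Q^d$ and $M\in\Q^{d\times d}$. It is a \emph{Markov chain} if $\mu$ and all columns of $M$ are distributions. A finite collection $\mathcal T$ of semialgebraic subsets of $\R^d$, the \emph{targets}, determines the \emph{characteristic word}, whose $n$-th letter is $\{T\in\mathcal T: M^n\mu\in T\}$. The \emph{model-checking problem} asks whether this word lies in a given $\omega$-regular language $\mathcal L$.

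Aghamov et al.~\cite{source} set out to find the Markov chains for which this problem can be solved. They define the \emph{dynamical dimension} of $M$ as the number of its eigenvalues with $0<|\lambda|<1$, counted with multiplicity. They prove decidability when this number is at most $3$, and for all chains when the targets have low dimension. Beyond these bounds they give reductions from general LDS and from the Skolem problem.

Two further lines of work bear on the question. For diagonalisable $M$, prefix-independent properties are decidable \cite{Almagor}, and the full problem reduces to the Positivity problem for simple linear recurrence sequences \cite{power}. That problem and the Skolem problem were shown decidable in preprints of December 2026; see \cite{Baccetti,noncancellation}. For non-diagonalisable $M$, some low-order cases are decidable \cite{noisy}, while an algorithm for all of them would resolve open questions in Diophantine approximation \cite{OW,survey}. Undecidability is known for richer problems, in which the initial point ranges over a set \cite{multiple} or the logic has access to the values of a recurrence sequence \cite{rich}. These results do not tell us on which side an arbitrary given chain falls.

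\subsection*{Our contributions}

We classify all chains, first by their spectrum and then, in the undirected case, by their transition graph.

\begin{definition}
The \emph{annihilator} of an LDS $(\mu,M)$ is the monic polynomial $m$ of least degree with $m(M)\mu=0$. The system is \emph{wild} if
\begin{itemize}
\item[(J)] $m$ has a repeated nonzero root $\lambda$, and
\item[(R)] $m$ has a nonzero root $\gamma$ such that $\gamma/|\gamma|$ is not a root of unity.
\end{itemize}
The roots $\lambda$ and $\gamma$ may coincide. A system that is not wild is \emph{tame}.
\end{definition}

Thus the orbit of a wild system involves a Jordan block and an irrational rotation. Both conditions can be tested effectively.

\begin{theorem}[Spectral dichotomy]\label{thm:spectral}
\begin{itemize}
\item[(a)] The model-checking problem restricted to instances $(\mu,M,\mathcal T,\mathcal L)$ with $(\mu,M)$ tame is decidable.
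\item[(b)] For every wild $(\mu,M)$ one can compute a collection $\mathcal T$ of semialgebraic targets such that model checking is undecidable with $\mu$, $M$ and $\mathcal T$ all fixed. This holds already for prefix-independent languages given in LTL.
\end{itemize}
\end{theorem}

The new half is (b), and its point is that it applies to \emph{every} wild system. Part (a) is a short deduction from the following result.

\begin{theorem}[\cite{power} and {\cite[Theorem 6.1]{Baccetti}}]\label{thm:diag}
The model-checking problem for LDS with diagonalisable $M$ is decidable.
\end{theorem}

Precisely, \cite{power} decides this problem given an oracle that tells whether all terms of a simple integer linear recurrence sequence are nonnegative, and the preprint \cite{Baccetti} provides an algorithm for that task. We use Theorem~\ref{thm:diag} only to pass from tameness to decidability.

\begin{example}\label{ex:five}
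Take states $1,\dots,5$ and start in state $1$. From a state $i\le4$, stay with probability $1/3$ and move to $i+1$ with probability $2/3$. From state $5$, move to $1$ with probability $1/3$ and to $4$ with probability $2/3$. The annihilator is
\[
(X-1)\,(X+\tfrac13)^2\,(X^2-X+\tfrac49).
\]
For its root $\gamma=(3+\sqrt{-7})/6$, the quotient $\gamma/\bar\gamma$ differs from $\pm1$, the only roots of unity in $\Q(\sqrt{-7})$. So this ergodic chain is wild. Its dynamical dimension is $4$, which shows that the bound $3$ of \cite{source} is optimal.
\end{example}

In a wild system, (J) lets a target read the time $n$, and (R) lets it read a point $e^{2\pi i n\theta}$ with $\theta$ irrational. This combination also underlies the Diophantine hardness results of \cite{OW,survey}. The difficulty is that the system dictates $\theta$, and very little is known about the continued fractions of such angles. We therefore give a construction that uses nothing about $\theta$ except its irrationality.

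\begin{theorem}[Auxiliary undecidability result]\label{thm:rotation}
Let $E$ be a computably enumerable set of positive integers. There are a finite collection $\mathcal S$ of semialgebraic subsets of $\R\times\C$ and a computable sequence $\Phi_1,\Phi_2,\dots$ of prefix-independent LTL formulas with the following property. For every irrational $\theta\in\R$, the characteristic word of the sequence $(n,e^{2\pi i n\theta})_{n\ge0}$ with respect to $\mathcal S$ satisfies $\Phi_e$ if and only if $e\in E$.
\end{theorem}

A modeller often knows which transitions are possible before knowing their probabilities, so we next ask when the graph alone guarantees decidability. Let $G$ be a finite simple undirected graph. A \emph{chain on $G$} is a Markov chain whose states are the vertices of $G$ and such that, for $i\ne j$, we have $M_{ij}>0$ exactly when $ij$ is an edge. Self-loops are permitted, and the chain need not be reversible. Three graphs on five vertices play a role: the \emph{pentagon} is the $5$-cycle, the \emph{bull} is a triangle with a pendant edge at each of two of its vertices, and the \emph{butterfly} consists of two triangles that share one vertex.

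\begin{theorem}[Graph dichotomy]\label{thm:graph}
Let $G$ be a connected undirected graph.
\begin{itemize}
\item[(a)] If none of the pentagon, the bull and the butterfly is a minor of $G$, then every chain on $G$ is tame. Hence model checking is decidable for chains on $G$.
\item[(b)] Otherwise some ergodic chain on $G$, with rational probabilities, is wild. Hence model checking is undecidable for that chain.
\end{itemize}
\end{theorem}

Case (a) contains graphs with arbitrarily many vertices that are not trees. On these, a Jordan block and a non-real eigenvalue exclude each other.

Sec.~\ref{sec:background} collects the tools we need. Sec.~\ref{sec:dec} proves the decidable halves of the two dichotomies, Sec.~\ref{sec:undec} proves the undecidable halves, and Sec.~\ref{sec:discussion} discusses their scope.

\section{Mathematical background}\label{sec:background}

We write $\|x\|$ for the distance from $x\in\R$ to the nearest integer. The notation $f\asymp g$ means that $f/g$ stays between two positive constants.

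\subsection{Logic and semialgebraic sets}

A first-order sentence about an infinite word may use the order on positions and the letters at those positions. By Kamp's theorem \cite{Kamp}, it can be translated effectively into an equivalent LTL formula, and it defines an $\omega$-regular language. A language is \emph{prefix-independent} if adding or removing a finite prefix does not affect membership.

A set is \emph{semialgebraic} if it is a Boolean combination of sets given by polynomial inequalities with integer coefficients. We identify $\C$ with $\R^2$. By the Tarski--Seidenberg theorem, a definition that also uses algebraic constants, quotients, absolute values and rational powers can be converted effectively into this form.

\subsection{Diophantine equations and approximation}

We use Hilbert's tenth problem in the following form. Recovering multiplication from least common multiples is a classical device; see \cite{Robinson}.

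\begin{lemma}\label{lem:h10}
Let $E$ be a computably enumerable set of positive integers. There is a finite system $\mathcal E$ of equations of the forms $x_h+x_i=x_j$ and $\lcm(x_h,x_i)=x_j$, in variables $x_1,\dots,x_k$, such that $e\in E$ if and only if $\mathcal E$ has a solution in positive integers with $x_1=1$ and $x_2=e$.
\end{lemma}
\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich}, there are nonzero polynomials $F,F'$ with nonnegative integer coefficients such that $e\in E$ if and only if $F(e,y)=F'(e,y)$ for some tuple $y$ of positive integers. Build $F+1$ and $F'+1$ from $1,e,y$ by additions and multiplications, with one variable for each intermediate value and a common variable for the two results. To remove the multiplications, put $f(x)=\lcm(x,x+1)=x^2+x$. Then $z=xy$ is equivalent to $f(x+y)=f(x)+f(y)+z+z$.
\qed
\end{proof}

\emph{Dirichlet's theorem} states that for all real $x$ and $Q\ge1$ there is a reduced fraction $a/b$ with $1\le b\le Q$ and $|bx-a|\le 1/Q$. Consequently, an irrational $\theta$ satisfies $|\theta-r/q|\le q^{-2}$ for reduced fractions $r/q$ with arbitrarily large $q$. \emph{Kronecker's theorem} states that if $1/h_0,\dots,1/h_k$ are linearly independent over $\Q$, then the points $(t \bmod h_j)_{j}$ with $t\ge1$ are dense in $\prod_j\R/h_j\Z$.

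\subsection{Matrices and graphs}\label{sec:matrices}

Let $A$ be an irreducible real matrix with nonnegative off-diagonal entries. By the Perron--Frobenius theorem, its eigenvalue of largest real part is real, has algebraic multiplicity one, and has a positive eigenvector. Suppose also that the graph of the off-diagonal entries is bipartite, and let $S$ be the diagonal matrix with entries $1$ on one side and $-1$ on the other. The same theorem applies to $-SAS$. Hence the eigenvalue of $A$ of least real part is also real and of multiplicity one, with an eigenvector that is positive on one side and negative on the other.

Given nonnegative \emph{rates} $w_{i\to j}$ for $i\ne j$, their \emph{Laplacian} $L$ has entries $L_{ji}=-w_{i\to j}$ and $L_{ii}=\sum_{j\neq i}w_{i\to j}$. For small $\varepsilon>0$ the matrix $I-\varepsilon L$ is stochastic and has a positive diagonal.

A graph $H$ is a \emph{minor} of $G$ if there are disjoint nonempty connected vertex sets $B_h$ of $G$, one for each vertex $h$ of $H$, such that $G$ has an edge between $B_h$ and $B_{h'}$ whenever $hh'$ is an edge of $H$. If $G$ is connected, these \emph{branch sets} can be enlarged so that they partition its vertices.

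\section{Proofs of the decidability results}\label{sec:dec}

\subsection{Tame systems}

We prove Theorem~\ref{thm:spectral}(a). As in \cite{source}, we first remove the eigenvalue $0$. Write the annihilator as $X^rm_0$ with $m_0(0)\ne0$. If $m_0=1$, the orbit is zero from time $r$ on, and the problem is trivial. Otherwise let $B$ be the companion matrix of $m_0$, and let $Q$ have columns $M^{r+i}\mu$ for $0\le i<\deg m_0$. Then $M^{r+n}\mu=QB^ne_1$, where $e_1$ is the first unit vector. We compute the first $r$ letters of the characteristic word, advance a deterministic automaton for $\mathcal L$ along them, and replace the targets by their preimages under $Q$. It remains to treat the system $(e_1,B)$.

If (J) fails, then $m_0$ is squarefree, so $B$ is diagonalisable and Theorem~\ref{thm:diag} applies.

If (R) fails, compute $c\ge1$ such that the $c$-th power of every root of $m_0$ is a positive real number. Let $f$ be a polynomial that occurs in the definition of a target, and let $0\le i<c$. We can compute an expression $f(B^{cn+i}e_1)=\sum_l p_l(n)\rho_l^n$, with distinct positive algebraic $\rho_l$ and nonzero polynomials $p_l$ with real algebraic coefficients. Either the sum is empty, or the leading monomial attached to the largest $\rho_l$ determines its sign beyond a computable index. So the characteristic word is effectively ultimately periodic, and its membership in $\mathcal L$ is decidable.

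\subsection{Graphs without the three minors}

We prove Theorem~\ref{thm:graph}(a) by listing the graphs in question and then examining their spectra.

\begin{lemma}\label{lem:structure}
Let $G$ be connected, with no pentagon, bull or butterfly minor. Then $G$ has at most four vertices, or is a tree, or is $K_{2,3}$, or is obtained by identifying one vertex of a tree with one vertex of a cycle of length $3$ or $4$.
\end{lemma}
\begin{proof}
Suppose that $G$ has at least five vertices and is not a tree. Let $C$ be a longest cycle; its length is $3$ or $4$. No cycle has two disjoint edges leading out of its vertex set, since contracting it to a suitable triangle would give a bull. So the edges between $C$ and the rest of $G$ form a star. There are two cases.

Suppose that all these edges meet $C$ in the same vertex $a$. The graph obtained by deleting the other vertices of $C$ is connected. It is a tree, since a cycle in it would give a butterfly minor. If $C=abcd$, then $C$ has no chord: each of the triangles $abc$ and $abd$ would have two disjoint edges leading out of it. So $G$ is of the last kind listed.

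Otherwise the edges join one vertex $x\notin C$ to at least two vertices of $C$. No two of these are consecutive, as $C$ is longest. So $C=abcd$ and the neighbours of $x$ on $C$ are $a$ and $c$. The chord $bd$ would create the pentagon $xabdc$, and the chord $ac$ would create a bull on the triangle $acx$. If there were a sixth vertex, some such vertex $y$ would be adjacent to $x$, and the disjoint edges $xy$ and $ad$ would lead out of the cycle $abcx$. Hence $G=K_{2,3}$.
\qed
\end{proof}

Call an eigenvalue \emph{defective} if it has a Jordan block of size at least two. The matrix of a wild chain has a defective eigenvalue and a non-real eigenvalue, so the next lemma completes the proof.

\begin{lemma}\label{lem:tamegraphs}
If $G$ is one of the graphs listed in Lemma~\ref{lem:structure}, then the matrix $M$ of a chain on $G$ cannot have both a defective eigenvalue $\lambda$ and a non-real eigenvalue $\gamma$.
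\end{lemma}
\begin{proof}
Suppose that it has both. Then at least four eigenvalues, counted with multiplicity, are non-real or repeated: take $\lambda,\lambda,\gamma,\bar\gamma$ if $\lambda$ is real, and $\lambda,\lambda,\bar\lambda,\bar\lambda$ if not. By Sec.~\ref{sec:matrices} there is also a real eigenvalue of multiplicity one, and there are two if $G$ is bipartite. This excludes $K_{2,3}$ and the graphs with at most four vertices.

Given any forest in $G$, we can conjugate $M$ by a positive diagonal matrix so that $M_{ij}=M_{ji}$ on all edges of the forest: choose the diagonal entries one at a time, moving away from the roots. If $G$ is a tree, this shows that the spectrum is real.

In the remaining case, let $a$ be the vertex shared by the tree and the cycle. Deleting the two cycle edges at $a$ leaves a forest, which consists of the tree and a path on two or three vertices. After symmetrising on this forest, the matrix becomes
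\[
\begin{bmatrix}A& e_a y^\top\\ x\,e_a^\top& B\end{bmatrix}.
\]
Here $A$ and $B$ are symmetric, $B$ is indexed by the path, and the vectors $x,y$ are positive at the two ends of the path and zero elsewhere.

Pass to an orthonormal eigenbasis of $B$, and let $x_i,y_i$ be the new coordinates of $x,y$. The top eigenvector of $B$ is positive. If the path has three vertices, the bottom eigenvector has signs $(+,-,+)$. Hence $x_iy_i>0$ for every index $i$ except possibly one, say $i_0$. Rescaling basis vectors, we arrange that $x_i=y_i$ for $i\ne i_0$. If $x_{i_0}y_{i_0}=0$, the matrix is block triangular with symmetric diagonal blocks, so its spectrum is real. Otherwise we rescale so that $x_{i_0}=\pm y_{i_0}$. With the plus sign the matrix is symmetric, and its spectrum is again real.

With the minus sign, the resulting matrix $M'$ is self-adjoint for the Hermitian form
\[
[u,w]=\sum_{i\ne i_0}u_i\bar w_i-u_{i_0}\bar w_{i_0},
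\]
where the sum runs over all other coordinates. We use a standard argument of indefinite linear algebra \cite{GLR}. Call a subspace \emph{neutral} if the form vanishes on it. A neutral subspace meets the hyperplane $u_{i_0}=0$ trivially, so it has dimension at most one.

By self-adjointness, the generalised eigenspaces $V_\kappa$ and $V_{\kappa'}$ of $M'$ are orthogonal unless $\kappa'=\bar\kappa$. If $\lambda$ is not real, $V_\lambda$ is therefore neutral, and it has dimension at least two. If $\lambda$ is real, take an eigenvector of the form $w=(M'-\lambda I)w'$. Then $[w,w]=[w',(M'-\lambda I)w]=0$, so $\C w\oplus V_\gamma$ is neutral and has dimension at least two. Both cases are impossible.
\qed
\end{proof}

\section{Proofs of the undecidability results}\label{sec:undec}

\subsection{Wild systems}

We first prove Theorem~\ref{thm:rotation}. Fix $E$, and let $\mathcal E$ and $k$ be as in Lemma~\ref{lem:h10}. We watch the rotation through $k+1$ shrinking windows that drift around the circle. Seen from a moving window, the rotation has a frequency that changes slowly with time. When that frequency is close to a fraction with denominator $v$, the window can be visited once every $v$ steps for a while, and it then acts as a clock. The proof has three parts.
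\begin{enumerate}
\item Lemma~\ref{lem:regular} gives a first-order test which guarantees that a clock ticks at exactly equal intervals.
\item Lemma~\ref{lem:tuning} shows that the clocks infinitely often pass this test together, with periods in approximately any prescribed ratio.
\item Lemma~\ref{lem:cert} reads a solution of $\mathcal E$ from the order of the ticks.
\end{enumerate}
Searching one fixed sequence for arbitrary finite patterns is also the strategy of \cite{rich}, in a different logic.

For $0\le j\le k$ and $t\ge1$, put
\[
s_j=\frac1{j+7},\qquad \varphi_j(t)=\frac1\pi\arctan(t^{-s_j}),\qquad \delta(t)=t^{-2/3}.
\]
For large $t$ we have
\begin{equation}\label{eq:deriv}
-\varphi_j'(t)\asymp t^{-1-s_j},\qquad \varphi_j''(t)\asymp t^{-2-s_j}.
\end{equation}
The collection $\mathcal S$ consists of the sets
\[
S_{j,c}=\bigl\{(t,z): t\ge1,\ |z-e^{2\pi i\varphi_j(t)}|\le4c\,\delta(t)\bigr\},\qquad 0\le j\le k,\quad c\in\{1,100\}.
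\]
They are semialgebraic because $e^{2\pi i\varphi_j(t)}=(t^{s_j}+i)/(t^{s_j}-i)$.

Fix an irrational $\theta$. Let $P_j$ and $W_j$ be the sets of integers $n$ for which $(n,e^{2\pi in\theta})$ lies in the narrow window $S_{j,1}$ and in the wide window $S_{j,100}$, respectively. Elements of $P_j$ are called \emph{$j$-ticks}. Since $4\|y\|\le|e^{2\pi iy}-1|\le2\pi\|y\|$, for $n\ge1$ we have
\begin{equation}\label{eq:sandwich}
\begin{aligned}
\|n\theta-\varphi_j(n)\|\le\tfrac12\delta(n)&\ \Rightarrow\ n\in P_j\ \Rightarrow\ \|n\theta-\varphi_j(n)\|\le\delta(n),\\
\|n\theta-\varphi_j(n)\|\le50\,\delta(n)&\ \Rightarrow\ n\in W_j\ \Rightarrow\ \|n\theta-\varphi_j(n)\|\le100\,\delta(n).
\end{aligned}
\end{equation}
An interval $I$ is \emph{clean} if $W_j\cap I=P_j\cap I$ for all $j$.

The first lemma rests on the fact that integer points in a short, thin strip along a curve are collinear, which is familiar from the theory of integer points close to curves \cite{Huxley}.

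\begin{lemma}\label{lem:regular}
There is $n_0$ such that, for every clean interval $I\subseteq[n_0,\infty)$ and every $j$, the set $P_j\cap I$ is an arithmetic progression.
\end{lemma}
\begin{proof}
Let $a<b<c$ be consecutive elements of $P_j\cap I$. We must show that $b-a=c-b$. Write $\delta=\delta(a)$, and consider the affine function
\[
g(t)=t\theta-\varphi_j(a)-\varphi_j'(a)(t-a).
\]
On $[a,a+1/\delta]$ it differs from $t\theta-\varphi_j(t)$ by $O(a^{-2-s_j}\delta^{-2})=o(\delta)$, and $\delta(t)=(1+o(1))\delta$ there. So if $n_0$ is large, (\ref{eq:sandwich}) shows that integers $n$ in this range satisfy
\begin{equation}\label{eq:linear}
n\in P_j\ \Rightarrow\ \|g(n)\|\le2\delta,\qquad\qquad \|g(n)\|\le34\delta\ \Rightarrow\ n\in W_j.
\end{equation}
Dirichlet's theorem gives an integer $1\le l\le1/(32\delta)$ with $\|lg'\|\le32\delta$, where $g'$ is the slope of $g$. By (\ref{eq:linear}), $a+l\in W_j$. Since $I$ is clean, $W_j$ has no element strictly between $a$ and $b$, so $b-a\le l$. In the same way $b+l\in W_j$, and so $c-b\le l$.

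For $n\in\{a,b,c\}$ write $g(n)=p_n+\xi_n$ with $p_n\in\Z$ and $|\xi_n|\le2\delta$. As $g$ is affine,
\[
(c-b)(\xi_b-\xi_a)-(b-a)(\xi_c-\xi_b)=(b-a)(p_c-p_b)-(c-b)(p_b-p_a).
\]
The right side is an integer, and the left side has absolute value at most $8l\delta<1$. Both therefore vanish, so the three points $(n,\xi_n)$ are collinear.

Now let $b'=a+c-b$, which lies strictly between $a$ and $c$. Modulo $1$ we have $g(b')\equiv\xi_a+\xi_c-\xi_b$, and by collinearity this number lies between $\xi_a$ and $\xi_c$. Thus $b'\in W_j\cap I=P_j\cap I$, which forces $b'=b$.
\qed
\end{proof}

The next lemma is the only place where the irrationality of $\theta$ is used.

\begin{lemma}\label{lem:tuning}
Let $h_0,\dots,h_k,\ell,\varepsilon$ be positive reals. There are arbitrarily large $t_0$ for which one can find a real $U>0$ and integers $v_j\in[h_jU,(h_j+\varepsilon)U]$ such that $I=[t_0,t_0+\ell U]$ is clean and each $P_j\cap I$ is the intersection of $I$ with a residue class modulo $v_j$.
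\end{lemma}
\begin{proof}
Multiplying all the data by a common factor, we may assume that $h_j+\varepsilon\le1/200$ for all $j$. Put $\eta=\min_jh_j/6$ and $\ell_k=\ell$, and define
\[
\omega_j=\frac{\eta}{3\ell_j},\qquad \ell_{j-1}=\ell_j+\frac1{\omega_j}\qquad(j=k,k-1,\dots,0).
\]
Let $r/q$ be a reduced fraction with $|\theta-r/q|\le q^{-2}$. Asymptotic notation refers to $q\to\infty$ along such fractions, with the numbers above held fixed. Set
\[
N=q^2,\qquad U=N^{2/3},\qquad \tau_j=UN^{s_j}.
\]
Each term of the list $U,\tau_k,\dots,\tau_0,N$ is $o(\cdot)$ of the next.

The frequency seen from window $j$ is $\psi_j(t)=\theta-\varphi_j'(t)$. By (\ref{eq:deriv}), it is monotone on $[N/2,3N]$, and there
\begin{equation}\label{eq:speed}
|\psi_j'(t)|\asymp N^{-2-s_j}=\frac1{U^2\tau_j}.
\end{equation}
Let $Z_j$ be the set of $t\in[N/2,3N]$ such that
\begin{equation}\label{eq:tuned}
v\psi_j(t)-p=\frac{2\omega_j}U\quad\text{for some coprime integers $p,v$ with } h_jU\le v\le(h_j+\varepsilon)U.
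\end{equation}
We shall find a time that is close to all the sets $Z_j$ at once, and then adjust it so that all clocks tick. Below, $|Y|$ denotes the Lebesgue measure of a set $Y\subseteq\R$.

\medskip\noindent\emph{Step 1. For every $j$ and $\beta>0$ there is $K$ such that, for large $q$, the set of $t\in[N,2N]$ with $\dist(t,Z_j)>K\tau_j$ has measure at most $\beta N$.}

\smallskip
Let $K_1\ge1$ be a constant, to be chosen below, and put $B=U/K_1$. For $t\in[N,2N]$, Dirichlet's theorem gives a reduced fraction $a/b$ with
\begin{equation}\label{eq:dirichlet}
b\le\varepsilon U,\qquad \Bigl|\psi_j(t)-\frac ab\Bigr|\le\frac1{\varepsilon bU}.
\end{equation}
Suppose first that $b\ge B$. In the integer solutions of $pb-av=1$, the number $v$ runs through a residue class modulo $b$. So there is a solution with $h_jU\le v\le(h_j+\varepsilon)U$. The integers $p,v$ are coprime, and $p/v-a/b=1/(bv)$. Hence $p/v+2\omega_j/(vU)$ lies within $O(K_1/U^2)$ of $\psi_j(t)$. By (\ref{eq:speed}), $\psi_j$ takes this value at a point within $O(K_1\tau_j)$ of $t$, and that point belongs to $Z_j$.

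It remains to bound the measure of the set of $t\in[N,2N]$ for which (\ref{eq:dirichlet}) holds with some $b<B$. Call the reduced fractions that occur in this way \emph{bad}. The interval $J=\psi_j([N,2N])$ has length $|J|\asymp N^{-1-s_j}$, and for large $q$ all its points lie within $2/q^2$ of $r/q$. A bad fraction other than $r/q$ therefore satisfies
\[
\frac1{bq}\le\Bigl|\frac ab-\frac rq\Bigr|\le\frac2{q^2}+\frac1{\varepsilon bU}\le\frac2{q^2}+\frac1{2bq},
\]
where we used $U=q^{4/3}$. Thus every bad fraction has $b\ge q/4$. The error allowed in (\ref{eq:dirichlet}) is then $O(N^{-7/6})$, which is $o(|J|)$ because $s_j<1/6$. In particular, the bad fractions lie in an interval of length $2|J|$.

List them so that their denominators satisfy $b_1\le\dots\le b_\nu<B$. The first $i$ of them are pairwise at least $b_i^{-2}$ apart, so $i-1\le2|J|b_i^2$. In particular $\nu-1\le2|J|B^2$, and
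\[
\sum_{i=1}^\nu\frac1{b_i}\le\frac4q+\sqrt{2|J|}\sum_{i=1}^{\nu-1}\frac1{\sqrt i}\le\frac4q+4|J|B.
\]
The values $\psi_j(t)$ in question thus form a set of measure at most
\[
\frac2{\varepsilon U}\Bigl(\frac4q+4|J|B\Bigr)=\Bigl(o(1)+\frac8{\varepsilon K_1}\Bigr)|J|.
\]
Since $|\psi_j'|\asymp|J|/N$, the corresponding times $t$ have measure at most $\beta N$ once $K_1$ and then $q$ are large enough. This completes Step~1.

\medskip\noindent\emph{Step 2. For every $j$ and $c>0$, and all large $q$, the set}
\[
Y_j(c)=\{t\in[N,2N]:\dist(t,Z_i)\le c\tau_i\text{ for }0\le i\le j\}
\]
\emph{has measure at least a positive constant times $N$.}

\smallskip
We use induction on $j$, starting from $Y_{-1}(c)=[N,2N]$. Suppose that $|Y_{j-1}(c/2)|\ge3\beta N$, and take $K$ from Step~1 for this $\beta$. Put $\Delta=(K+c)\tau_j$. Let $Y$ consist of the points of $Y_{j-1}(c/2)$ that are within $K\tau_j$ of $Z_j$ and at distance at least $\Delta$ from both ends of $[N,2N]$. For large $q$ we have $|Y|\ge\beta N$, and also $\Delta\le c\tau_i/2$ for all $i<j$.

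For $t\in Y$ choose $z\in Z_j$ with $|z-t|\le K\tau_j$. The interval $[z-c\tau_j,z+c\tau_j]$ lies within distance $\Delta$ of $t$, so it is contained in $Y_j(c)$. A maximal subset of $Y$ with mutual distances greater than $2\Delta$ has at least $|Y|/(4\Delta)$ points, and their intervals are disjoint. Hence $|Y_j(c)|\ge\beta Nc/(2K+2c)$. This completes Step~2.

\medskip\noindent\emph{Step 3. Construction of the interval.}

\smallskip
Take a small constant $c>0$ and a point $t^*\in Y_k(c)$. For each $j$, choose $z_j\in Z_j$ within $c\tau_j$ of $t^*$, and let $p_j,v_j$ be the corresponding integers in (\ref{eq:tuned}). Define
\[
u_j(t)=(v_j\theta-p_j)\,t-v_j\varphi_j(t),\qquad\text{so that}\qquad u_j'(t)=v_j\psi_j(t)-p_j.
\]
For large $q$, the interval $I_{-1}=[t^*,t^*+\ell_{-1}U]$ is contained in $[N,3N]$ and lies within $2c\tau_j$ of $z_j$. By (\ref{eq:speed}) and $v_j\le U$, on this interval $u_j'$ differs from $2\omega_j/U$ by $O(c/U)$, with an implied constant independent of $c$. So for small enough $c$,
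\[
\omega_j/U\le u_j'(t)\le3\omega_j/U\qquad(t\in I_{-1},\ 0\le j\le k).
\]

We now choose intervals $I_{-1}\supseteq I_0\supseteq\dots\supseteq I_k$, with $I_j$ of length $\ell_jU$. In the initial part of $I_{j-1}$ of length $U/\omega_j$, the function $u_j$ increases by at least $1$, so it takes an integer value $m_j$. Let $I_j$ begin at that point. It fits inside $I_{j-1}$ by the definition of $\ell_{j-1}$, and $|u_j-m_j|\le3\omega_j\ell_j=\eta$ throughout $I_j$.

Let $I=I_k$. For an integer $n\in I$ we have $1/(3U)\le\delta(n)\le1/U$ and
\[
n\theta-\varphi_j(n)=\frac{np_j+u_j(n)}{v_j}.
\]
If $v_j$ divides $np_j+m_j$, this number is within $\eta/v_j\le1/(6U)\le\delta(n)/2$ of an integer, so $n\in P_j$. Otherwise its distance from the integers is at least $(1-\eta)/v_j>100/U$, so $n\notin W_j$. As $p_j$ and $v_j$ are coprime, the first case occurs on exactly one residue class modulo $v_j$. Finally, $I$ begins at or after $N$, which is arbitrarily large.
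\qed
\end{proof}

We now define the pattern that $\Phi_e$ looks for. Let $a<b$ be $0$-ticks. The $0$-ticks divide $[a,b)$ into half-open intervals, which we call \emph{cells} and number $0,1,2,\dots$ For $j\ge1$, let $C_j$ be the set of numbers of the cells that contain a $j$-tick. We say that $[a,b]$ is a \emph{certificate for $e$} if the following hold.
\begin{enumerate}
\item The interval $[a,b]$ is clean.
\item Each $C_j$ has at least two elements and is contained in $C_1$.
\item Consecutive elements of $C_1$ differ by $2$, and those of $C_2$ differ by $2e$.
\item For each equation $x_h+x_i=x_j$ of $\mathcal E$ there are $c<c'<c''$ such that $c,c'$ are consecutive in $C_h$, $c',c''$ are consecutive in $C_i$, and $c,c''$ are consecutive in $C_j$.
\item For each equation $\lcm(x_h,x_i)=x_j$ of $\mathcal E$ we have $C_h\cap C_i=C_j$.
\end{enumerate}

\begin{lemma}\label{lem:cert}
If there is a certificate $[a,b]$ for $e$ with $a\ge n_0$, then $e\in E$. If $e\in E$, then there are certificates $[a,b]$ for $e$ with $a$ arbitrarily large.
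\end{lemma}
\begin{proof}
Let $[a,b]$ be a certificate with $a\ge n_0$. By Lemma~\ref{lem:regular}, the $j$-ticks in it form an arithmetic progression, say with difference $v_j$. The time $n$ lies in cell number $\lfloor(n-a)/v_0\rfloor$. So for $j\ge1$, consecutive elements of $C_j$ differ by $\lfloor v_j/v_0\rfloor$ or $\lceil v_j/v_0\rceil$. By conditions 2 and 3 these differences are all even, and hence they are all equal. Thus $C_j$ is an arithmetic progression with difference $2x_j$, for some positive integer $x_j$. Condition 3 gives $x_1=1$ and $x_2=e$, and conditions 4 and 5 show that the $x_j$ satisfy $\mathcal E$. Hence $e\in E$.

Conversely, let $x_1=1,x_2=e,x_3,\dots,x_k$ solve $\mathcal E$. For a large integer $D$, the sets $C_j=2x_j\Z\cap[0,D]$ satisfy conditions 2 to 5. Only condition 4 needs an argument. If $x_h+x_i=x_j$, then any two of these three numbers have the same greatest common divisor. By the Chinese remainder theorem there is therefore an integer $y\ge x_h$ that is divisible by $x_h$ and $x_i$ and congruent to $x_h$ modulo $x_j$. Take $(c,c',c'')=(2y-2x_h,\,2y,\,2y+2x_i)$.

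Fix such a $D$. These sets $C_j$ arise from an ideal arrangement in which the $0$-ticks are at $\frac12+\Z$, the $j$-ticks are at $2x_j\Z$, and the interval runs from the $0$-tick $-\frac12$ to the $0$-tick $D+\frac12$. They do not change if each tick moves by less than $1/8$. It suffices to realise this arrangement inside a clean interval, up to translation, scaling and such errors.

Let $\rho>0$ be small in terms of $D$. Choose $h_0,\dots,h_k$ within $\rho$ of $1,2x_1,\dots,2x_k$, with reciprocals that are linearly independent over $\Q$. Put $o_0=\frac12$ and $o_j=0$ for $j\ge1$. By Kronecker's theorem and compactness there is $\ell^*$ with the following property: for all reals $r_0,\dots,r_k$, some $t\in[1,\ell^*]$ satisfies $\dist(t+o_j,\,r_j+h_j\Z)<\rho$ for every $j$.

Apply Lemma~\ref{lem:tuning} with $\ell=\ell^*+D+1$ and with $\varepsilon$ small in terms of $\rho/\ell^*$. Translate time and divide it by $U$, so that the clean interval becomes $[0,\ell]$. The $j$-ticks in it are the points of a progression $r_j+h_j'\Z$, where $|h_j'-h_j|\le\varepsilon$ and $0\le r_j<h_j'$. Choose $t$ for these $r_j$. Then $t+o_j$ is within $2\rho$ of a point of $r_j+h_j'\Z$, and $h_j'$ is within $2\rho$ of the ideal period. Over a stretch of length $D+2$ these errors accumulate to $O(\rho D)$, which is less than $1/8$. So the interval between the $0$-ticks nearest to $t-\frac12$ and $t+D+\frac12$ is a certificate. Lemma~\ref{lem:tuning} supplies such intervals arbitrarily late.
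\qed
\end{proof}

If cells are represented by their left endpoints, conditions 1 to 5 become a first-order formula in $a$ and $b$ over the order and the predicates $P_j,W_j$. This formula is computable from $e$ and does not depend on $\theta$. Let $\Phi_e$ be an LTL translation of the sentence ``beyond every position there is a certificate for $e$''. It is prefix-independent, and by Lemma~\ref{lem:cert} it holds exactly when $e\in E$. This proves Theorem~\ref{thm:rotation}.

\medskip
We deduce Theorem~\ref{thm:spectral}(b). Let $(\mu,M)$ be wild, with annihilator $m$ and roots $\lambda,\gamma$ as in (J) and (R). Write $\gamma/|\gamma|=e^{2\pi i\theta}$, so that $\theta$ is irrational. The map $f\mapsto f(M)\mu$ identifies $\Q[X]/(m)$ with the rational span of the orbit. Since $(X-\lambda)^2$ and $X-\gamma$ both divide $m$, the functionals $f(\lambda)$, $\lambda f'(\lambda)$ and $f(\gamma)$ are well defined on this quotient. Extending them, we compute linear forms $F_0,F_1,F_2\colon\R^d\to\C$ with algebraic coefficients such that
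\[
F_0(M^n\mu)=\lambda^n,\qquad F_1(M^n\mu)=n\lambda^n,\qquad F_2(M^n\mu)=\gamma^n.
\]
Apply Theorem~\ref{thm:rotation} to an undecidable set $E$. For $S\in\mathcal S$ define the target
\begin{equation}\label{eq:targets}
T_S=\Bigl\{x\in\R^d: F_0(x)F_2(x)\ne0,\ \Bigl(\operatorname{Re}\frac{F_1(x)}{F_0(x)},\,\frac{F_2(x)}{|F_2(x)|}\Bigr)\in S\Bigr\}.
\end{equation}
It is semialgebraic, and $M^n\mu\in T_S$ if and only if $(n,e^{2\pi in\theta})\in S$. So the characteristic word of $(\mu,M)$ with respect to these targets satisfies $\Phi_e$ if and only if $e\in E$.

\subsection{Graphs with one of the three minors}

We prove Theorem~\ref{thm:graph}(b). We exhibit a suitable Laplacian on each of the three graphs and lift it to $G$ by making the transitions inside the branch sets fast. A Jordan block is destroyed by most perturbations, so we keep two free parameters with which to restore it. This use of a nondegeneracy condition to pass from a minor to a larger graph follows Colin de Verdi\`ere \cite{CdV}. We place both parameters in a single column. The equations to be solved are then linear, and their solution is rational.

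\begin{table}[t]
\centering
\caption{Rates on the three minors, in addition to $0\xrightarrow{w_1}1$ and $0\xrightarrow{w_2}4$. All other rates are zero.}\label{tab:seeds}
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{4pt}
\footnotesize
\begin{tabular}{c|c|c|c}
 & pentagon & bull & butterfly\\\hline
rates & $1\xrightarrow{1}2\xrightarrow{1}3$ & $1\xrightarrow{2}2\xrightarrow{1}0$, \ $4\xrightarrow{2}0$ & $1\xrightarrow{1}2\xrightarrow{1}0$\\
 & $3\xrightarrow{1}4\xrightarrow{1}0$ & $1\xrightarrow{1}3\xrightarrow{2}1$ & $4\xrightarrow{2}3\xrightarrow{2}0$\\\hline
$f_0$ & $(x-1)^4$ & $(x-1)^2(x-2)(x-4)$ & $(x-1)^2(x-2)^2$\\
$f_1$ & $(x-2)(x^2-2x+2)$ & $(x-2)(x^2-6x+7)$ & $(x-2)^3$\\
$f_2$ & $(x-1)^3$ & $(x-1)^2(x-4)$ & $(x-1)^2(x-4)$\\\hline
$w^*$ & $(1/2,\,1)$ & $(16/5,\,9/5)$ & $(9/2,\,2/3)$\\
$\lambda$ & $2$ & $5$ & $4$\\
$g$ & $x^2-\frac32x+1$ & $x^2-3x+\frac{12}5$ & $x^2-\frac{19}6x+\frac83$\\
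$\Omega$ & $-2$ & $-80$ & $72$
\end{tabular}
\end{table}

Let $H$ be one of the three graphs, with vertices $0,\dots,4$. Let $L_H(w)$ be the Laplacian of the rates in Table~\ref{tab:seeds}, where $w=(w_1,w_2)$. Expanding the determinant gives
\[
\chi_H(x,w):=\det(xI-L_H(w))=x\,\bigl(f_0(x)-w_1f_1(x)-w_2f_2(x)\bigr).
\]
The table records two facts.
\begin{itemize}
\item[(i)] We have $\chi_H(x,w^*)=x(x-\lambda)^2g(x)$, and $g$ has negative discriminant.
\item[(ii)] The affine map $w\mapsto(\chi_H(\lambda,w),\partial_x\chi_H(\lambda,w))$ is invertible. Its determinant is $\lambda^2\Omega$, where $\Omega=(f_1f_2'-f_1'f_2)(\lambda)\ne0$.
\end{itemize}

\begin{lemma}\label{lem:lift}
Let $H$ be a minor of the connected graph $G$. There are positive rational rates on both directions of all edges of $G$ whose Laplacian has a non-real eigenvalue and has $\lambda$ as a defective eigenvalue.
\end{lemma}
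\begin{proof}
Partition the $d$ vertices of $G$ into branch sets $B_0,\dots,B_4$, and let $R$ be a large integer. We assign rates as follows.
\begin{itemize}
\item Each edge inside a branch set has rate $R$ in both directions.
\item For each transition $h\to h'$ with rate $\omega>0$ in $L_H(w^*)$, choose an edge from $B_h$ to $B_{h'}$ and give it rate $|B_h|\,\omega$ in that direction.
\item All remaining directions of edges have rate $1/R$.
\end{itemize}
Let $b=|B_0|$, and let $u_1,u_2\in B_0$ be the tails of the edges chosen for $0\to1$ and $0\to4$. We introduce parameters $z=(z_1,z_2)$. Replace the rate of the first of these edges by $z_1$. If $u_2=u_1$, replace the rate of the second by $z_2$, and put $z^*=(bw_1^*,bw_2^*)$. If $u_2\ne u_1$, instead multiply the rates from $u_1$ to its neighbours in $B_0$ by $z_2$, and put $z^*=(bw_1^*,1)$. Grouping the three kinds of rates, we write the Laplacian as
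\[
L_R(z)=R\,A_0(z)+A_1(z)+R^{-1}A_2.
\]
Only column $u_1$ depends on $z$, and it does so affinely.

Let $z$ be near $z^*$. Let $\Sigma$ be the $5\times d$ matrix that sums the coordinates over each branch set. Let $\Pi(z)$ be the $d\times5$ matrix whose columns are the stationary distributions of $A_0(z)$ on the branch sets. These distributions are uniform, except that when $u_2\ne u_1$ the one on $B_0$ is proportional to $1$ at $u_1$ and to $z_2$ elsewhere. It follows that $\Sigma A_1(z)\Pi(z)=L_H(w(z))$, where
\[
w(z)=\frac{(z_1,z_2)}{b}\quad\text{if }u_2=u_1,\qquad
w(z)=\frac{(z_1,\,bw_2^*z_2)}{1+(b-1)z_2}\quad\text{if }u_2\ne u_1.
\]
In both cases $w(z^*)=w^*$, and the derivative of $w$ at $z^*$ is invertible.

We have $\Sigma\Pi=I$, so $\R^d=\operatorname{im}\Pi\oplus\ker\Sigma$. The matrix $A_0$ vanishes on the first summand. It maps the second bijectively to itself, because the branch sets are connected. Write $xI-L_R(z)$ in a basis adapted to this decomposition, and divide the last $d-5$ columns by $R$. As $R\to\infty$, the result tends to a block triangular matrix with diagonal blocks $xI-L_H(w(z))$ and $-A_0(z)|_{\ker\Sigma}$. Hence
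\begin{equation}\label{eq:limit}
\chi_R(x,z):=R^{5-d}\det(xI-L_R(z))\ \longrightarrow\ c(z)\,\chi_H(x,w(z)),
\end{equation}
where $c(z)=\det(-A_0(z)|_{\ker\Sigma})\ne0$. The convergence is locally uniform in $x\in\C$ and in $z$.

Consider the maps $\Psi_R(z)=(\chi_R(\lambda,z),\partial_x\chi_R(\lambda,z))$. A determinant is linear in each column, so these maps are affine, with rational coefficients. By (\ref{eq:limit}) they converge to a map $\Psi$, which is then also affine. By (i) we have $\Psi(z^*)=0$, and by (ii) and the chain rule the derivative of $\Psi$ at $z^*$ is invertible. So for large $R$ the map $\Psi_R$ is invertible, and its unique zero $z_R$ is rational and tends to $z^*$. In particular its coordinates are positive.

Let $L=L_R(z_R)$ with $R$ large. By (\ref{eq:limit}), (i) and Hurwitz's theorem, $L$ has a non-real eigenvalue close to a root of $g$. Since $\Psi_R(z_R)=0$, the eigenvalue $\lambda$ has algebraic multiplicity at least two. The first coordinate of $\Psi_R$ is not constant, so some cofactor of $\lambda I-L$ along column $u_1$ is nonzero. Thus $\lambda I-L$ has rank $d-1$, and $\lambda$ is defective.
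\qed
\end{proof}

Let $L$ be given by Lemma~\ref{lem:lift}, with non-real eigenvalue $\kappa$, and put $M=I-\varepsilon L$ for a small rational $\varepsilon>0$. This is the matrix of an ergodic chain on $G$. Its eigenvalue $1-\varepsilon\lambda$ is nonzero and defective. For its eigenvalue $\gamma=1-\varepsilon\kappa$, the quotient $\gamma/\bar\gamma$ differs from $1$ and tends to $1$ as $\varepsilon\to0$. This quotient lies in the number field $\Q(\kappa,\bar\kappa)$, which contains only finitely many roots of unity. So for small $\varepsilon$ the minimal polynomial of $M$ satisfies (J) and (R).

The vectors whose annihilator is a proper divisor of the minimal polynomial lie in finitely many proper subspaces. Choose a rational distribution $\mu$ outside them. Then $(\mu,M)$ is wild, which proves Theorem~\ref{thm:graph}(b).

\section{Discussion}\label{sec:discussion}

The dynamical dimension of \cite{source} counts eigenvalues, whereas decidability depends on their type. A chain of any size is tame if it is diagonalisable or has a real spectrum. The threshold $3$ arises because a Jordan block and a rotation together need four eigenvalues. Theorem~\ref{thm:graph} shows how much the shape of an undirected model can add to this count. Apart from $K_{2,3}$, the only connected graphs on five or more vertices that guarantee decidability are trees, possibly with one triangle or square attached at a vertex.

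Both dichotomies concern semialgebraic targets, and the targets (\ref{eq:targets}) are nonlinear. They become linear if one observes several independent copies of the chain. Indeed, they are preimages of fixed semialgebraic sets under the linear map $(F_0,F_1,F_2)$, so they can be defined by polynomials whose degree is bounded by an absolute constant $D_0$. On distributions $x$, such a polynomial agrees with a linear form in $x^{\otimes D_0}$. Hence for every wild chain, the product of $D_0$ independent copies has an undecidable LTL model-checking problem over fixed half-spaces with algebraic coefficients.

Three questions are not settled here. We do not classify individual chains with respect to half-space targets alone. Our formulas relate unboundedly many instants, so they do not decide the status of plain reachability, which includes the Positivity problem for non-simple recurrences. Finally, the graph dichotomy assumes that every transition has a reverse transition and that self-loops are permitted. For general directed graphs Theorem~\ref{thm:spectral} still applies, and it reduces the classification to a question of matrix theory: which patterns of positive entries admit a rational stochastic matrix whose minimal polynomial satisfies both (J) and (R)?

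\end{document}
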